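# A sharp sample size bound for one-dimensional estimation of simultaneous envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Zhang (2015) estimated a simultaneous envelope by applying a one-dimensional (1D) algorithm separately to the predictors and to the responses. We determine the sample size that this estimator needs when the signal is strong. We consider normal regressions whose rank is smaller than both the number of responses and the dimension of the predictor envelope, and let the signal-to-noise ratio $\tau$ grow under a nondegeneracy condition. The required sample size increases with $\tau$. If the number of predictors $p$ diverges, $p/n\to0$ and the immaterial predictor variation is isotropic, consistency has a sharp threshold at $n=cp\tau$, with $c$ explicit. For fixed $p$ and distinct immaterial eigenvalues we obtain the limiting distribution of the estimator, which becomes a uniformly random choice of eigenvectors when $\tau/n\to\infty$. In both settings $p/n\to0$ suffices for maximum likelihood, and it suffices for the 1D algorithm if the responses are first reduced to the rank of the regression. We also answer a question of Cook and Zhang by showing that sequential minimization without deflation can be inconsistent.

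**Key Words:** Canonical correlations; envelope model; 1D algorithm; phase transition; sample size lower bound; semicircle law.

## 1 Introduction

Envelopes improve multivariate linear regression by excluding immaterial variation from the responses $Y\in\mathbb R^r$ (Cook, Li and Chiaromonte, 2010) or from the predictors $X\in\mathbb R^p$ (Cook, Helland and Su, 2013). Cook and Zhang (2015), hereafter CZ, combined the two reductions. Because the likelihood is difficult to maximize, they proposed a 1D algorithm that extracts one direction at a time, and applied it to $X$ and $Y$ separately. Their Proposition 3 states that it is $\sqrt n$-consistent. They found it practically as efficient as maximum likelihood and used it throughout their numerical work.

The algorithm was extended to general envelopes by Cook and Zhang (2016) and accelerated by Cook and Zhang (2018). Cook, Forzani and Su (2016) and Zhang and Mai (2018) pointed out that it does not maximize the likelihood, which complicates dimension selection. The theory in these papers holds the parameters fixed. High-dimensional guarantees are available for other estimators, including partial least squares (Cook and Forzani, 2018) and the eigenvector method of Zhang, Deng and Mai (2023). We know of no published bound on the sample size required by the 1D algorithm.

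Informally, such a bound has two sources. First, when the signal is strong the initial directions absorb nearly all of it, and the later steps are guided by a remainder that is *inversely* proportional to the signal strength $\tau$. Second, a simultaneous envelope model has more responses than the rank of the regression. The surplus responses have chance correlations with $X$, and these compete with the remainder.

In this article we compute both effects exactly, under normality and the conditions of Section 3.1. With many predictors and isotropic immaterial variation, they balance when $n$ is an explicit multiple of $p\tau$. Below this threshold the estimator is inconsistent, even though the dimensions are known and every step is solved globally. Consequently, Proposition 3 of CZ cannot be strengthened to hold uniformly in the signal strength. The factor $\tau$ disappears when the responses are reduced first. This is a synergy between the two reductions that changes the order of the required sample size.

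Section 2 reviews the algorithm, and Section 3 describes its behavior under a strong signal. The sample size bounds are in Section 4. Section 5 treats response reduction and maximum likelihood, and Section 6 answers the question of CZ on sequential minimization. Proofs are in the Supplement.

We write $P_{\mathcal S}$ for the orthogonal projection onto a subspace, or onto the span of a matrix, and $Q_{\mathcal S}=I-P_{\mathcal S}$. The symbols $\|\cdot\|$, $|\cdot|$ and $\dagger$ denote the spectral norm, the determinant and the Moore–Penrose inverse. Limits and orders of matrices refer to the spectral norm. Sample covariance matrices are denoted by $S$ and have divisor $n$.

## 2 Envelopes and the 1D algorithm

Let $\beta\in\mathbb R^{p\times r}$ be the coefficient matrix in the regression of $Y$ on $X$, and let $d=\operatorname{rank}(\beta)$.

**Definition 1.** *The $X$-envelope $\mathcal E$ is the smallest reducing subspace of $\Sigma_X$ that contains $\operatorname{span}(\beta)$. The $Y$-envelope is the smallest reducing subspace of $\Sigma_{Y|X}$ that contains $\operatorname{span}(\beta^T)$. Their dimensions are $d_X$ and $d_Y$.*

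Maximum likelihood estimators of semi-orthogonal bases $L$ and $R$ of these subspaces minimize
$$F(L,R)=\log|S_{(L^TX,\,R^TY)}|+\log|L^TS_X^{-1}L|+\log|R^TS_Y^{-1}R|.$$

Put $\widehat M=S_{X|Y}$, $\widehat N=S_X$ and $\widehat U=\widehat N-\widehat M$. At step $j$ of the 1D algorithm, let $P_j$ project onto the orthogonal complement of the earlier directions $\hat\ell_1,\dots,\hat\ell_{j-1}$, and let $N_j=P_j\widehat NP_j$. The direction $\hat\ell_j$ is any global minimizer of
$$\Pi_j(v)=(v^T\widehat Mv)(v^TN_j^\dagger v),\qquad v\in\operatorname{span}(P_j),\quad\|v\|=1. \tag{2.1}$$
This is (4.9) of CZ in coordinate-free form. We call $g_j=1-\Pi_j(\hat\ell_j)$ the *gain* at step $j$. The estimator $\widehat L=(\hat\ell_1,\dots,\hat\ell_{d_X})$ is *consistent* if $\|P_{\widehat L}-P_{\mathcal E}\|\to0$ in probability.

## 3 Regressions with a strong signal

### 3.1 Model and structure

We observe $n$ independent copies of a jointly normal $(X,Y)$. After centering and a nonsingular transformation of $Y$, which do not affect (2.1), we can write
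$$X=\sqrt\tau\,BY_1+e,\qquad (Y_1^T,Y_2^T)^T\sim N(0,I_r),\qquad e\sim N(0,M). \tag{3.1}$$
Here $e$ is independent of $Y$, $Y_1\in\mathbb R^d$, and $B$ has rank $d$. The vector $Y_2$ holds the $\nu=r-d$ *surplus responses*. Since $\Sigma_X=M+\tau BB^T$, the envelope $\mathcal E$ is spanned by $B,MB,M^2B,\dots$ and does not depend on $\tau$.

Choose coordinates in which $\mathcal E$ is spanned by the first $d_X$ axes, so that $M=M_1\oplus\Omega_0$. We hold $B$, $M_1$, $r$ and $d_Y$ fixed, and assume that $m=d_X-d\ge1$ and $p>d_X$. We let
$$n\to\infty,\qquad\tau\to\infty,\qquad p\tau/n\to\theta\in[0,\infty]$$
in one of two regimes.

* **(F)** $p$ and $\Omega_0$ are fixed, and $\Omega_0$ has distinct eigenvalues.
* **(G)** $p\to\infty$, $p/n\to0$, and $\Omega_0=\lambda I$ for a fixed $\lambda>0$.

Let $\mathcal B=\operatorname{span}(B)$. Construct an orthonormal basis $H=(h_1,\dots,h_d)$ of $\mathcal B$ as follows. Let $U_j$ be the compression of $BB^T$ to the orthogonal complement of $h_1,\dots,h_{j-1}$, and let $h_j$ minimize $(h^TMh)(h^TU_j^\dagger h)$ over unit vectors $h\in\operatorname{span}(U_j)$. Let $T$ be lower triangular, with $T_{jj}=h_j^TMh_j$ and $T_{ij}=-h_i^TMh_j$ for $i>j$. Define
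$$A=Q_{\mathcal B}MQ_{\mathcal B},\qquad C=Q_{\mathcal B}MH,\qquad\Psi=(ACT^{-1}-C)(B^TH)^{-1}.$$
The columns of $\Psi$ lie in $\mathcal E$. Let $(\mu_i,w_i)$, $i=1,\dots,m$, be the eigenvalues and unit eigenvectors of $A$ on $\mathcal E\cap\mathcal B^\perp$, and set
$$\gamma_i=\|\Psi^Tw_i\|^2/\mu_i.$$

**Condition A.** *Each $h_j$ is unique up to sign. The numbers $\mu_1,\dots,\mu_m$ are distinct, and none is a diagonal element of $T$ or an eigenvalue of $\Omega_0$.*

No eigenvector $w$ of $A$ in $\mathcal E\cap\mathcal B^\perp$ has $w^TC=0$. Otherwise $w$ would be an eigenvector of $M$ orthogonal to $\mathcal B$, contrary to the minimality of $\mathcal E$. Since $w_i^T\Psi=w_i^TC(\mu_iT^{-1}-I)(B^TH)^{-1}$, Condition A implies that every $\gamma_i$ is positive.

When $d=1$, take $B=b$ to be a unit vector and put $a=b^TMb$. Then
$$\gamma_i=\frac{(w_i^TMb)^2(\mu_i-a)^2}{a^2\mu_i}.$$
In this case the $\mu_i$ are automatically distinct, because a multiple eigenspace would contain a vector orthogonal to $C$. Condition A then holds for almost every $M_1$. Also, $\tau$ is proportional to $\rho^2/(1-\rho^2)$, where $\rho$ is the canonical correlation.

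In regime (F) we label the eigenpairs of $\Omega_0$ as $(\mu_i,w_i)$, $m<i\le p-d$, and put $\gamma_i=0$ for these indices.

### 3.2 What deflation leaves

Projecting the centered data onto $Y_1$, and onto the residuals of $Y_2$ on $Y_1$, gives $\widehat U=G_1G_1^T+G_2G_2^T$ with
$$G_1=\sqrt\tau\,BS_{Y_1}^{1/2}+n^{-1/2}M^{1/2}Z_1,\qquad G_2=n^{-1/2}M^{1/2}Z. \tag{3.2}$$
The matrices $Z_1\in\mathbb R^{p\times d}$ and $Z\in\mathbb R^{p\times\nu}$ are standard normal, and $n\widehat M$ is Wishart with scale $M$ and $n-r-1$ degrees of freedom. These three matrices and $S_{Y_1}$ are independent. Thus, in probability,
$$\widehat M-M\to0,\qquad\tau^{-1/2}G_1-B\to0,\qquad G_2\to0. \tag{3.3}$$
The next two lemmas hold for any deterministic sequence of inputs that satisfies (3.3).

**Lemma 1.** *Assume (3.3) and that each $h_j$ is unique up to sign. Then $\hat\ell_j\to h_j$ up to sign for $j\le d$, and $\sqrt\tau\,P_{d+1}G_1\to\Psi$.*

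So $d$ steps reduce the signal $G_1G_1^T$ from order $\tau$ to order $1/\tau$. To describe the later steps, put
$$\varepsilon^2=\tau^{-1}+\|G_2\|^2,\qquad\sigma_i=\gamma_i/\tau+\|G_2^Tw_i\|^2/\mu_i.$$
Call $\hat\ell_j$ *material* if it converges up to sign to some $w_i$ with $i\le m$, and *immaterial* if $P_{\mathcal E}\hat\ell_j\to0$.

**Lemma 2.** *Assume (3.3) and Condition A. Every subsequence has a further subsequence on which each $\hat\ell_j$, $d<j\le d_X$, is material or immaterial and, in regime (F), converges up to sign to some $w_i$. On that subsequence:*

*(a) if $\hat\ell_j\to\pm w_i$, then $g_j\le\sigma_i+o(\varepsilon^2)$;*

*(b) if no earlier direction converges to $\pm w_i$, then $g_j\ge\sigma_i-o(\varepsilon^2)$;*

*(c) if $\hat\ell_j$ is immaterial, then $g_j\le o(1/\tau)+O(\|G_2\|^2)$.*

The scores $\sigma_i$ resemble those that Cook, Forzani and Su (2016) and Zhang, Deng and Mai (2023) use to rank eigenvectors. Here they are computed after almost all of the signal has been removed.

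## 4 Sample size bounds

### 4.1 A fixed number of predictors

**Proposition 1.** *Assume regime (F), Condition A and $\nu\ge1$. Let $\xi_1,\dots,\xi_{p-d}$ be independent $\chi^2_\nu$ variables. Let $\mathcal J$ contain the indices of the $m$ largest values of $\gamma_i+\theta\xi_i/p$, or of $\xi_i$ when $\theta=\infty$. Then $P_{\widehat L}$ converges in distribution to the projection onto $\mathcal B+\operatorname{span}\{w_i:i\in\mathcal J\}$.*

*In particular, $\widehat L$ is consistent if and only if $\theta=0$. When $\theta=\infty$, the limiting subspace equals $\mathcal E$ with probability $\binom{p-d}{m}^{-1}$.*

When $\tau$ is much larger than $n$, the algorithm therefore chooses its last $m$ directions by guessing among the eigenvectors of $A$.

### 4.2 A growing number of predictors

In regime (G) the algorithm can combine many immaterial eigenvectors to exploit the chance correlations. The gain from doing so concentrates at $p/(2n)$, which gives our main result.

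**Proposition 2.** *Assume regime (G), Condition A, $\nu\ge1$, and $\theta\ne2\gamma_i$ for all $i\le m$. Let $k$ be the number of indices with $\gamma_i>\theta/2$. Then, in probability,*

*(i) $\operatorname{span}(\hat\ell_1,\dots,\hat\ell_{d+k})$ converges to $\mathcal B+\operatorname{span}\{w_i:\gamma_i>\theta/2\}$;*

*(ii) $P_{\mathcal E}\hat\ell_j\to0$ for $d+k<j\le\min(d_X,r+k)$.*

*Consequently, with $\gamma_{\min}=\min_{i\le m}\gamma_i$, we have in probability*
$$\|P_{\widehat L}-P_{\mathcal E}\|\to\begin{cases}0&\text{if }\ \lim n/(p\tau)>1/(2\gamma_{\min}),\\[2pt]1&\text{if }\ \lim n/(p\tau)<1/(2\gamma_{\min}).\end{cases}$$

The threshold does not depend on $\lambda$ or $\nu$, so a single surplus response produces it. If $r\ge d_X$ and $\theta>2\max_i\gamma_i$, every direction after the first $d$ is immaterial. If the signal accumulates over the predictors, with $\tau$ proportional to $p$, the threshold is of order $p^2$.

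### 4.3 Potential loss

The lost directions matter for prediction because they help to cancel the error $e$. Whatever estimator $\widehat R$ is used, the simultaneous envelope estimator $\widehat L\hat\eta\widehat R^T$ predicts from $\widehat L^TX$. Its error covariance for a new $Y_1$ is therefore at least $\Sigma_{Y_1|\widehat L^TX}$, computed with $\widehat L$ held fixed.

**Corollary 1.** *Assume Condition A in either regime, and let $\mathcal J_0=\{i\le m:\|P_{\widehat L}w_i\|<1/2\}$. Then $\tau\Sigma_{Y_1|X}\to(B^TM^{-1}B)^{-1}$ and*
$$\tau\operatorname{tr}\big(\Sigma_{Y_1|\widehat L^TX}-\Sigma_{Y_1|X}\big)=\sum_{i\in\mathcal J_0}\|B^\dagger Mw_i\|^2/\mu_i+o_p(1).$$
*Each term in the sum is positive.*

Ordinary least squares has relative excess prediction error tending to zero in both regimes. In contrast, when $d=1$ and all $m$ directions are lost, the limiting error is inflated by a factor of at least $(b^TMb)(b^TM^{-1}b)$. This factor can be arbitrarily large.

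For example, take $b=(1,0)^T$, $M_1=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $\lambda\ne1$. Then $\gamma_1=1/4$ and $\tau=\rho^2/(1-\rho^2)$. The threshold in regime (G) is
$$n=2p\rho^2/(1-\rho^2),$$
and below it the limiting prediction error for $Y_1$ is at least twice that of least squares.

## 5 Synergy between the reductions

### 5.1 Reducing the responses first

**Proposition 3.** *Assume Condition A in either regime, with any $\theta\in[0,\infty]$. Let $\widehat R\in\mathbb R^{r\times d}$ be a possibly data-dependent matrix of full rank with*
$$\log|S_{X|\widehat R^TY}|-\log|S_{X|Y}|=o_p(1). \tag{5.1}$$
*Then the 1D algorithm applied with $\widehat R^TY$ in place of $Y$ is consistent for $\mathcal E$. Condition (5.1) holds for the first $d$ sample canonical variates of $Y$. If $d_Y=d$, it also holds for the marginal maximum likelihood estimator of the $Y$-envelope.*

In particular, the algorithm is consistent for every $\theta$ when $r=d$. Appending one response of pure noise raises the order of the required sample size from at most $p$ to $p\tau$.

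If $d_Y>d$, even the true $Y$-envelope does not remove the bound, because Propositions 1 and 2 apply to the regression of $R^TY$ on $X$. Canonical variates do remove it.

### 5.2 Maximum likelihood and starting values

CZ also use $\widehat L$ to start an alternating minimization of $F$, whose initialization step takes $R^{(0)}=\arg\min_RF(\widehat L,R)$. The global minimizer of $F$ is unaffected by the threshold, but continuous descent from this start need not reach it.

**Proposition 4.** *(i) In either regime and for any $\theta$, the simultaneous maximum likelihood estimator satisfies $\|P_{\widehat L_{\rm ML}}-P_{\mathcal E}\|=O_p(\sqrt{p/n})$.*

*(ii) There is a $\lambda_0>0$, depending only on $M_1$, with the following property. Assume the conditions of Proposition 2, with $\theta>2\gamma_{\min}$ and $\lambda<\lambda_0$. Then, with probability tending to one, $F$ exceeds $F(\widehat L,R^{(0)})+1$ somewhere on every continuous path from $(\widehat L,R^{(0)})$ to the maximum likelihood estimator.*

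## 6 Sequential minimization without deflation

In their Section 4.4, CZ considered a second procedure. It chooses $\tilde\ell_j$ to minimize $(v^TS_{X|Y}v)(v^TS_X^{-1}v)$ over unit vectors orthogonal to $\tilde\ell_1,\dots,\tilde\ell_{j-1}$. They left its consistency open. Lemma 1 leads to a negative answer, with all parameters held fixed.

**Proposition 5.** *In model (3.1), let $d=1$, $d_X\ge2$ and $p\ge2d_X-1$, with any $\Omega_0>0$. Suppose that $\mu_i>a/2$ for all $i\le m$, as holds whenever $M_1$ has condition number below 2. For every sufficiently large fixed $\tau$, as $n\to\infty$,*
$$Q_{\mathcal E}\tilde\ell_1\to0\qquad\text{and}\qquad P_{\mathcal E}\tilde\ell_j\to0\quad(2\le j\le d_X)$$
*in probability.*

## 7 Discussion

Since $F$ is symmetric in $X$ and $Y$, the statements about subspaces also hold for the $Y$-envelope when the roles of the two vectors are exchanged throughout. For strong signals, Proposition 3 suggests estimating each envelope against the leading canonical variates of the other vector.

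The bounds in Section 4 concern the separately applied 1D algorithm. Proposition 4 shows that they are not limits on all estimators. We have not treated the critical values $\theta=2\gamma_i$, non-normal data, or growing $p$ with a general immaterial spectrum.

## References

Anderson, T.W. (2003), *An Introduction to Multivariate Statistical Analysis*, 3rd ed., Wiley.

Bai, Z.D. and Yin, Y.Q. (1988), Convergence to the semicircle law, *Annals of Probability*, **16**, 863–875.

Benaych-Georges, F. and Nadakuditi, R.R. (2011), The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Advances in Mathematics*, **227**, 494–521.

Cook, R.D. and Forzani, L. (2018), Big data and partial least-squares prediction, *Canadian Journal of Statistics*, **46**, 62–78.

Cook, R.D., Forzani, L. and Su, Z. (2016), A note on fast envelope estimation, *Journal of Multivariate Analysis*, **150**, 42–54.

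Cook, R.D., Helland, I.S. and Su, Z. (2013), Envelopes and partial least squares regression, *Journal of the Royal Statistical Society B*, **75**, 851–877.

Cook, R.D., Li, B. and Chiaromonte, F. (2010), Envelope models for parsimonious and efficient multivariate linear regression, *Statistica Sinica*, **20**, 927–1010.

Cook, R.D. and Zhang, X. (2015), Simultaneous envelopes for multivariate linear regression, *Technometrics*, **57**, 11–25.

Cook, R.D. and Zhang, X. (2016), Algorithms for envelope estimation, *Journal of Computational and Graphical Statistics*, **25**, 284–300.

Cook, R.D. and Zhang, X. (2018), Fast envelope algorithms, *Statistica Sinica*, **28**, 1179–1197.

Davidson, K.R. and Szarek, S.J. (2001), Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Zhang, X., Deng, K. and Mai, Q. (2023), Envelopes and principal component regression, *Electronic Journal of Statistics*, **17**, 2447–2484.

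Zhang, X. and Mai, Q. (2018), Model-free envelope dimension selection, *Electronic Journal of Statistics*, **12**, 2193–2216.

# Supplement: Proofs and Technical Details

Write $\delta=\sqrt{p/n}$. We use three published results.

* The singular values of an $N\times k$ standard normal matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\|\widehat M-M\|/\delta$, $\|Z_1\|/\sqrt p$ and $\|Z\|/\sqrt p$ are $O_p(1)$. In regime (G) they are bounded by a constant with probability tending to one.
* If $NS$ is a $k\times k$ standard Wishart matrix with $N$ degrees of freedom, $k\to\infty$ and $k/N\to0$, then the spectral distribution of $\sqrt{N/k}\,(S-I)$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).
* Put $\mathcal I(V_1;V_2)=\log|S_{V_1}|+\log|S_{V_2}|-\log|S_{(V_1,V_2)}|$. For independent normal vectors of dimensions $k_1$ and $k_2$, $e^{-\mathcal I}$ is distributed as a product of independent $\mathrm{Beta}\{(n-k_2-i)/2,k_2/2\}$ variables, $i=1,\dots,k_1$ (Anderson, 2003, Chapters 8–9). Thus $\mathcal I=O_p(\delta^2)$ if one dimension is bounded and the other is at most $p+r$.

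To prove convergence in probability, we pass to subsequences along which the relevant limits and bounds hold almost surely, and then argue deterministically.

## A Proof of Lemma 1

### A.1 The first $d$ directions

Let $j\le d$ and suppose that $\hat\ell_i\to h_i$ for $i<j$. Then $N_j/\tau\to U_j$. Write $h_j=U_ju$ and take $v=N_ju/\|N_ju\|$. This vector is feasible, $v\to h_j$, and
$$\tau v^TN_j^\dagger v=\frac{u^TN_ju/\tau}{\|N_ju/\tau\|^2}\to h_j^TU_j^\dagger h_j.$$
Therefore
$$\limsup\tau\Pi_j(\hat\ell_j)\le(h_j^TMh_j)(h_j^TU_j^\dagger h_j), \tag{A.1}$$
and $\tau\hat\ell_j^TN_j^\dagger\hat\ell_j$ is bounded. By the Cauchy–Schwarz inequality, for every $u$,
$$(u^T\hat\ell_j)^2\le(u^TN_ju/\tau)(\tau\hat\ell_j^TN_j^\dagger\hat\ell_j).$$
Taking $u=Q_{U_j}\hat\ell_j$ shows that $Q_{U_j}\hat\ell_j\to0$. If $\hat\ell_j\to h$ along a subsequence, taking $u=U_j^\dagger h$ gives $\liminf\tau\hat\ell_j^TN_j^\dagger\hat\ell_j\ge h^TU_j^\dagger h$. By (A.1) and uniqueness, $h=\pm h_j$. We choose signs so that $\widehat H=(\hat\ell_1,\dots,\hat\ell_d)\to H$.

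### A.2 The remaining signal

Put $a_j=\hat\ell_j^T\widehat M\hat\ell_j$ and $b_j=\hat\ell_j^TN_j^\dagger\hat\ell_j$. The Lagrange condition for (2.1) is
$$P_j\widehat M\hat\ell_j/a_j+N_j^\dagger\hat\ell_j/b_j=2\hat\ell_j.$$
Equivalently,
$$N_j^\dagger\hat\ell_j=(b_j/a_j)\big(a_j\hat\ell_j-P_{j+1}\widehat M\hat\ell_j\big). \tag{A.2}$$
For $j\le d$, multiplication by $P_{d+1}\widehat N$ turns the left side into $P_{d+1}\hat\ell_j=0$.

Define $\widehat T$ from $(\widehat H,\widehat M)$ as $T$ was defined from $(H,M)$, and let $\widehat C=P_{d+1}\widehat M\widehat H$. The vector in parentheses in (A.2) is column $j$ of $\widehat H\widehat T-\widehat C$. Hence $P_{d+1}\widehat NJ=0$, where
$$J=\widehat H-\widehat C\widehat T^{-1}\to H-CT^{-1}.$$
It follows that
$$(P_{d+1}G_1)(G_1^TJ)=-P_{d+1}(\widehat M+G_2G_2^T)J\to ACT^{-1}-C.$$
Since $B^TC=0$, we have $G_1^TJ/\sqrt\tau\to B^TH$, which is nonsingular. Thus $\sqrt\tau P_{d+1}G_1\to\Psi$. ∎

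## B Proof of Lemma 2

By Lemma 1, $P_{d+1}\widehat UP_{d+1}=O(\varepsilon^2)$ and $N_{d+1}-A\to0$. For $j>d$, the nonzero eigenvalues of $N_j$ therefore stay in a compact subset of $(0,\infty)$.

For a feasible unit vector $v$ we have the identity
$$\Pi_j(v)=\{1+K_j(v)\}\{1-\sigma(v)\}, \tag{B.1}$$
where $\sigma(v)=v^T\widehat Uv/v^T\widehat Nv=O(\varepsilon^2)$ and
$$K_j(v)=(v^TN_jv)(v^TN_j^\dagger v)-1=(v^TN_j^\dagger v)\min_t\,v^T(N_j-tI)N_j^\dagger(N_j-tI)v. \tag{B.2}$$
Eigenvectors of $N_j$ have $K_j=0$, so $\Pi_j(\hat\ell_j)\le1$ and $K_j(\hat\ell_j)=O(\varepsilon^2)$. If $t_j$ attains the minimum in (B.2) for $v=\hat\ell_j$, then
$$(N_j-t_jI)\hat\ell_j=O(\varepsilon). \tag{B.3}$$
Applying (B.3) at an earlier step gives
$$P_j\widehat N\hat\ell_i=O(\varepsilon),\qquad d<i<j. \tag{B.4}$$
So for every $v$ that is feasible at step $j$,
$$(N_{d+1}-N_j)v=\sum_{d<i<j}(\hat\ell_i^T\widehat Nv)\hat\ell_i, \tag{B.5}$$
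with coefficients of order $\varepsilon$.

It follows that $(A-t_jI)\hat\ell_j\to0$. Pass to a subsequence on which all the $t_j$ converge. By Condition A, each $\mu_i$ is a simple, isolated eigenvalue of $A$. The only other possible limit is $\lambda$ in regime (G), with eigenspace $\mathcal E^\perp$. This proves the classification of the directions.

If feasible vectors $v$ converge to $\pm w_i$, Lemma 1 gives $\sigma(v)=\sigma_i+o(\varepsilon^2)$. If instead $P_{\mathcal E}v\to0$, it gives $\|G_1^Tv\|^2=o(1/\tau)$. Since $g_j\le\sigma(\hat\ell_j)$ by (B.1), parts (a) and (c) follow.

Under the hypothesis of (b), $P_jw_i\to w_i$ and $(N_j-\mu_iI)P_jw_i\to0$. Hence $N_j$ has an eigenvalue tending to $\mu_i$. By (B.5), a corresponding unit eigenvector $v$ satisfies $(A-\mu_iI)v\to0$, so $v\to w_i$ up to sign. Therefore $g_j\ge1-\Pi_j(v)=\sigma_i+o(\varepsilon^2)$. ∎

## C Proof of Proposition 1

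Because $Z$ is independent of $(\widehat M,G_1)$, we may use the same $Z$ for every $n$. The vectors $M^{1/2}w_i/\sqrt{\mu_i}$ are orthonormal. Hence the variables $\xi_i=\|Z^TM^{1/2}w_i\|^2/\mu_i$ are independent $\chi^2_\nu$, and
$$\sigma_i=\gamma_i/\tau+\xi_i/n,\qquad\varepsilon^2=O(1/\tau+1/n).$$

By Lemma 2(a) and (b), each step selects an unused $w_i$ whose score is maximal up to $o(\varepsilon^2)$. If $\theta=0$, the $m$ material scores exceed all the others by order $1/\tau$. If $\theta>0$, then $n\sigma_i\to p\gamma_i/\theta+\xi_i$, and these limits are almost surely distinct. This gives the limit law.

For $\theta>0$, the unbounded support of the $\xi_i$ gives an immaterial index positive probability of selection. For $\theta=\infty$, $\mathcal J$ is uniform by exchangeability. ∎

## D Proof of Proposition 2

We have $\|G_2\|=O(\delta)$ and $\|G_2^Tw_i\|^2=O_p(1/n)=o_p(\delta^2)$.

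If $\theta=0$, Lemma 2(b) bounds every gain below by $\{\gamma_{\min}-o(1)\}/\tau$, whereas an immaterial direction has gain $o(1/\tau)$ by (c). All the directions are then material.

Suppose from now on that $\theta>0$. Then $\varepsilon=O(\delta)$ and $\sigma_i/\delta^2\to\gamma_i/\theta$.

### D.1 Removing the dependence on $Z$

Lemma 1 and (3.2) give $P_{d+1}B=O(1/\tau+\delta/\sqrt\tau)=O(\delta^2)$. Thus $P_{d+1}-Q_{\mathcal B}=O(\delta^2)$ and
$$N_{d+1}=A^\circ+O(\delta^2),\qquad A^\circ=Q_{\mathcal B}\widehat MQ_{\mathcal B}. \tag{D.1}$$
The matrix $A^\circ$ is independent of $Z$, and $A^\circ-A=O(\delta)$.

Let $\mathcal V$ be the spectral subspace of $A^\circ$ for its $p-d_X$ eigenvalues near $\lambda$. Then $P_{\mathcal V}-Q_{\mathcal E}\to0$. On $\mathcal V$, define
$$W=(A^\circ-\lambda I)/(\lambda\delta),\qquad\Xi=P_{\mathcal V}Z/\sqrt p.$$
Both have bounded norm. The compression of $A^\circ$ to $\mathcal E^\perp$ is $\lambda/n$ times a standard Wishart matrix with $n-r-1$ degrees of freedom. By interlacing and the Bai–Yin theorem, the spectral distribution of $W$ converges to the semicircle law.

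If $v$ is feasible and $P_{\mathcal E}v\to0$, then $\|G_1^Tv\|=o(\delta)$ and $M^{1/2}v-\sqrt\lambda P_{\mathcal V}v\to0$. Hence
$$\sigma(v)=\delta^2\|\Xi^TP_{\mathcal V}v\|^2+o(\delta^2). \tag{D.2}$$

### D.2 The constant $1/2$

We use the resolvent method for finite-rank perturbations; see Benaych-Georges and Nadakuditi (2011). Put $D_t=\{(W-tI)^2+I/2\}^{-1}$ and
$$\kappa(t)=\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi}\,\frac{dx}{(x-t)^2+1/2}.$$
The semicircle integral of $(x^2+c)^{-1}$ is $(\sqrt{c+4}-\sqrt c)/(2\sqrt c)$, so $\kappa(0)=1$. As a convolution of symmetric unimodal functions, $\kappa$ is largest at zero.

Given $\widehat M$, the matrix $\Xi^TD_t\Xi$ has mean $p^{-1}\operatorname{tr}(D_t)I_\nu$, and its entries have variance $O(1/p)$. Thus it converges in probability to $\kappa(t)I_\nu$. The convergence is uniform in $t$, because both functions are uniformly Lipschitz and are uniformly small for large $|t|$.

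For $y\in\mathcal V$ we have $\|\Xi^Ty\|^2\le\|\Xi^TD_t\Xi\|\,y^TD_t^{-1}y$. Therefore, uniformly in $t$ and in $\|y\|\le1$,
$$\|\Xi^Ty\|^2-\|(W-tI)y\|^2\le1/2+o(1). \tag{D.3}$$

Let $\mathcal D=\operatorname{span}(D_0\Xi)$, which has dimension $\nu$. For a unit vector $y=D_0\Xi\alpha$, both $y^TD_0^{-1}y$ and $\|\Xi^Ty\|^2$ equal $\|\alpha\|^2\{1+o(1)\}$, and both are bounded. Hence, uniformly over unit vectors $y\in\mathcal D$,
$$\|\Xi^Ty\|^2-\|Wy\|^2=1/2+o(1). \tag{D.4}$$

### D.3 An upper bound on the gain

*If $\hat\ell_{d+1},\dots,\hat\ell_{j-1}$ are material and $\hat\ell_j$ is immaterial, then $g_j\le\delta^2\{1/2+o(1)\}$.*

Under this hypothesis $P_jP_{\mathcal V}-P_{\mathcal V}\to0$, so $N_jP_{\mathcal V}-\lambda P_{\mathcal V}\to0$. It follows that
$$N_j^\dagger\ge P_{\mathcal V}/\lambda-o(1)I.$$
Let $y=P_{\mathcal V}\hat\ell_j$ and $t=(t_j-\lambda)/(\lambda\delta)$. Since $P_{\mathcal V}\hat\ell_i\to0$ for $i<j$, equations (B.5) and (D.1) give
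$$P_{\mathcal V}(N_j-t_jI)\hat\ell_j=\lambda\delta(W-tI)y+o(\delta).$$
By (B.2) and (B.3), $K_j(\hat\ell_j)\ge\delta^2\|(W-tI)y\|^2-o(\delta^2)$. Now (B.1) gives $g_j=\sigma(\hat\ell_j)-K_j(\hat\ell_j)+O(\delta^4)$, and the bound follows from (D.2) and (D.3).

### D.4 A lower bound on the gain

*If fewer than $\nu$ of $\hat\ell_{d+1},\dots,\hat\ell_{j-1}$ are immaterial, then $g_j\ge\delta^2\{1/2-o(1)\}$.*

Choose a unit vector $y\in\mathcal D$ orthogonal to the earlier immaterial directions. Put
$$v=P_jy=P_{d+1}y-\sum_i(\hat\ell_i^Ty)\hat\ell_i,$$
where the sum runs over the earlier material directions. Its coefficients tend to zero, and $v-y\to0$. By (B.4) and (D.1),
$$(N_j-\lambda I)v=\lambda\delta P_jWy+o(\delta).$$
Compression gives $N_j^\dagger\le N_{d+1}^\dagger$, and $N_{d+1}^\dagger P_{\mathcal V}-P_{\mathcal V}/\lambda\to0$. Taking $t=\lambda$ in (B.2) yields
$$K_j(v/\|v\|)\le\delta^2\|Wy\|^2+o(\delta^2).$$
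The bound follows from (B.1), (D.2) and (D.4).

### D.5 Order of selection

Argue inductively on a subsequence supplied by Lemma 2. Suppose that all directions selected after step $d$ have been material, and that some $w_i$ with $\gamma_i>\theta/2$ is unused. Lemma 2(b) gives $\liminf g_j/\delta^2>1/2$. By Section D.3 the new direction is material, and by Lemma 2(a) its $\gamma$ exceeds $\theta/2$. This proves (i).

After these $k$ steps, every unused $w_i$ has $\gamma_i/\theta<1/2$. Section D.4 applies at each of the next $\nu$ steps, or until the algorithm stops. Lemma 2(a) rules out a material direction at those steps, which proves (ii).

If $k<m$, then $\operatorname{span}(\widehat L)$ contains a unit vector asymptotically orthogonal to $\mathcal E$, so $\|P_{\widehat L}-P_{\mathcal E}\|\to1$. ∎

## E Proof of Corollary 1

For fixed $L$, model (3.1) gives
$$\tau\Sigma_{Y_1|L^TX}=\{\tau^{-1}I+B^TL(L^TML)^{-1}L^TB\}^{-1}.$$
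On a subsequence from Lemma 2, the immaterial columns of $\widehat L$ do not contribute to the limit. The other columns converge to $H$ and to the $w_i$ with $i\le m$, $i\notin\mathcal J_0$. Since $w_i^TMw_{i'}=0$ for $i\ne i'$, block inversion gives the limit
$$B^\dagger\Big(M-\sum_{i\le m,\ i\notin\mathcal J_0}Mw_iw_i^TM/\mu_i\Big)(B^\dagger)^T.$$
For $L=I$ the sum runs over all $i\le m$. Subtract and take traces. Each term is positive because $H^TMw_i=C^Tw_i\ne0$. ∎

## F Proof of Proposition 3

Let $M'=S_{X|\widehat R^TY}$. Since $M'\ge\widehat M$, condition (5.1) implies $M'-\widehat M\to0$. The matrix $U'=\widehat N-M'$ has rank at most $d$, and $U'/\tau\to BB^T$. Therefore $U'=G_1'G_1'^T$, where
$$G_1'=U'(B^\dagger)^T\{B^\dagger U'(B^\dagger)^T\}^{-1/2},\qquad G_1'/\sqrt\tau\to B.$$
So (3.3) holds for the reduced problem with $G_2=0$. By Lemma 2(b) and (c), every direction after step $d$ is material.

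The canonical variates minimize $|S_{X|R^TY}|$ over $r\times d$ matrices $R$. Comparison with $R^TY=Y_1$ bounds the left side of (5.1) by $\operatorname{tr}(G_2^T\widehat M^{-1}G_2)=o_p(1)$.

Let $R_0$ denote an orthogonal completion of $R$. The marginal maximum likelihood estimator of the $Y$-envelope minimizes
$$\Lambda_Y(R)=\mathcal I\big(R_0^TY;(R^TY,X)\big)=\mathcal I(R_0^TY;R^TY)+\log|S_{X|R^TY}|-\log|S_{X|Y}|.$$
At the true envelope, $R_0^TY$ is independent of $(R^TY,X)$, so $\min\Lambda_Y=O_p(\delta^2)$. Since $\mathcal I\ge0$, condition (5.1) follows when $d_Y=d$. ∎

## G Proof of Proposition 4

Let $\Lambda_X(L)=\mathcal I(L_0^TX;(L^TX,Y))$, where $L_0$ completes $L$. The identity $|L^TS^{-1}L|=|L_0^TSL_0|/|S|$ gives
$$F(L,R)-F(I,I)=\Lambda_X(L)+\mathcal I\big(R_0^TY;(R^TY,L^TX)\big).$$
Consequently,
$$\Lambda_X(L)\le F(L,R)-F(I,I)\le\Lambda_X(L)+\Lambda_Y(R). \tag{G.1}$$
As in Cook and Zhang (2016, Section 3.1), write $\Lambda_X=\Lambda_1+\Lambda_2$, with
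$$\Lambda_1(L)=\log|L^T\widehat ML|+\log|L^T\widehat M^{-1}L|,\qquad\Lambda_2(L)=\log\frac{|L_0^T\widehat NL_0|}{|L_0^T\widehat ML_0|}.$$
Here $\Lambda_1=-\sum_i\log(1-\rho_i^2)$, where the $\rho_i$ are the canonical correlations between the $L$ and $L_0$ coordinates under covariance $\widehat M$. Hence
$$\Lambda_1(L)\ge\|L_0^T\widehat ML\|^2/\|\widehat M\|^2,\qquad\Lambda_2(L)\ge\log\big(1+\|L_0^TG_1\|^2/\|\widehat M\|\big).$$

**(i)** At the true envelopes, $\Lambda_X$ and $\Lambda_Y$ are $O_p(\delta^2)$. By (G.1), so is $\Lambda_X(L)$ for $L=\widehat L_{\rm ML}$. The last display and (3.2) give $Q_LMP_L=O_p(\delta)$ and $Q_LB=O_p(\delta)$. By induction, $Q_LM^iB=O_p(\delta)$ for $i<d_X$. The fixed matrices $M^iB$ span $\mathcal E$, which has the same dimension as $\operatorname{span}(L)$. This proves (i).

**(ii)** Let $c_1$ be the maximum of $\log|\Gamma^TM_1\Gamma|+\log|\Gamma^TM_1^{-1}\Gamma|$ over semi-orthogonal $\Gamma$ with $d_X$ rows. Since $\Omega_0=\lambda I$, Lemmas 1 and 2 give $\Lambda_1(\widehat L)\le c_1+o_p(1)$ and $\Lambda_2(\widehat L)=o_p(1)$. By (G.1),
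$$F(\widehat L,R^{(0)})-F(I,I)\le c_1+o_p(1).$$

The largest principal angle between $\operatorname{span}(L)$ and $\mathcal E$ tends to $\pi/2$ at the start of the path and to zero at its end. So it equals $\pi/4$ somewhere on the path. At that point there are unit vectors $x\in\mathcal E$ and $y\in\mathcal E^\perp$ with $x+y\in\operatorname{span}(L)$ and $x-y\in\operatorname{span}(L_0)$. Under $M$, the correlation between these two directions is $(x^TMx-\lambda)/(x^TMx+\lambda)$.

Let $\omega$ be the smallest eigenvalue of $M_1$. For $\lambda<\omega$ it follows, uniformly over paths, that
$$F(L,R)-F(I,I)\ge\Lambda_1(L)\ge\log\frac{(\omega+\lambda)^2}{4\omega\lambda}-o_p(1).$$
Choose $\lambda_0<\omega$ so that the logarithm exceeds $c_1+2$ for all $\lambda<\lambda_0$. ∎

## H Proof of Proposition 5

First consider the population procedure. Let $N=M+\tau bb^T$ and $\varphi(v)=\{(v^TMv)(v^TN^{-1}v)\}^{1/2}$. For $x\in\mathcal E$ and $y\in\mathcal E^\perp$, the Cauchy–Schwarz inequality gives
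$$\varphi(x+y)\ge\varphi(x)+\varphi(y),\qquad\varphi(y)\ge\|y\|^2. \tag{H.1}$$
For $y\neq0$, equality holds in the second inequality exactly when $y$ is an eigenvector of $\Omega_0$. For large $\tau$ we have $\varphi(b)<1$, so every first direction $\ell_1$ lies in $\mathcal E$.

We claim that, for large $\tau$, every unit vector $x\in\mathcal E$ orthogonal to $\ell_1$ has $\varphi(x)>1$. The first step is the same as in the 1D algorithm, so Lemma 1 applies with $\widehat M=M$, $G_1=\sqrt\tau b$ and $G_2=0$. Put $M_2=P_2MP_2$ and $z=P_2G_1$. Block inversion with (A.2), and the Sherman–Morrison formula, give
$$P_2N^{-1}P_2=N_2^\dagger+(b_1/a_1^2)\widehat C\widehat C^T,\qquad N_2^\dagger\ge M_2^\dagger-M_2^\dagger zz^TM_2^\dagger.$$
Also $\tau b_1\ge\tau/(\ell_1^TN\ell_1)\to1$ and $\sqrt\tau z\to\Psi$. Hence
$$P_2N^{-1}P_2\ge M_2^\dagger+\tau^{-1}\{\Theta-o(1)I\},\qquad\Theta=CC^T/a^2-A^\dagger\Psi\Psi^TA^\dagger.$$

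Suppose that $\varphi(x)\le1$ along a sequence $\tau\to\infty$. Since $(x^TM_2x)(x^TM_2^\dagger x)\ge1$, this product must tend to one, and $\limsup x^T\Theta x\le0$. Every limit point of $x$ is then an eigenvector of $A$ in $\mathcal E\cap\mathcal B^\perp$, and so equals some $\pm w_i$. But
$$w_i^T\Theta w_i=(w_i^TC)^2\{a^{-2}-(a^{-1}-\mu_i^{-1})^2\}>0,$$
because $\mu_i>a/2$. This contradiction proves the claim.

By the claim, (H.1) and induction, the minimizers at steps $2,\dots,d_X$ are exactly the eigenvectors of $\Omega_0$ orthogonal to the earlier directions. Such eigenvectors exist because $p-d_X\ge d_X-1$.

Finally, fix $\tau$. The sample criterion converges uniformly on the unit sphere, and each constraint set depends continuously on the earlier directions. So every limit point of the sample directions is a sequence of population minimizers, and the proposition follows. ∎
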